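# A Tight Logarithmic Guarantee for Multi-Stage Robust Optimization Models with Block-Diagonal Recourse and Large Uncertainty Budgets

Claude

*Autonomous unpublished manuscript*

This paper studies multi-stage robust optimization models with a block-diagonal recourse matrix and arbitrary mixed-integer decisions in every stage. The blocks are linked by first-stage variables and by any number of budgets on their total deviations. Each block has $r$ kinds of deviation, suffers at most $\ell$ of each kind, and enters at most $d$ budgets. We assume that costs are nonnegative, that a block can always continue without further deviation, and that the largest deviations of one block use at most a fraction $1/B$ of any budget. We prove that if $B\ge 2+\log_2 d$, then one deterministic mixed integer program, built from the scenario trees of the individual blocks, yields a policy within a factor $O(rH_\ell)$ of the fully adaptive optimum. Here $H_\ell\approx\ln\ell$ is the harmonic number. The factor is independent of the numbers of stages, blocks, scenarios and budgets. For a single budget and $B\to\infty$, its worst-case value lies between $H_\ell$ and $1+H_\ell$. When $r$ is fixed, the blocks are explicit dynamic programs and no first-stage variables are shared, a factor $O(H_\ell)$ is attained in polynomial time. This order cannot be improved for $r=d=2$ unless P = NP, nor for a single budget unless FPT = W[1].

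*Key words:* multi-stage robust optimization, integer recourse, decomposition, approximation algorithms.

## 1. Introduction

Robust optimization protects a decision against every scenario in an uncertainty set. Budgeted sets are among the most widely used because they limit how many parameters can deviate together (Bertsimas and Sim 2004). When the parameters are revealed over time, the decision maker must choose a policy on an exponentially large scenario tree (Ben-Tal et al. 2004). If the intermediate decisions are integer, practical methods restrict this policy, usually without an a priori bound on the loss.

Many such models consist of items, customers or plants that operate independently once the first-stage decisions are fixed. Their recourse matrix is block-diagonal. Hashemi Doulabi et al. (2021) showed that in two stages this structure removes a level of optimization. One copy of each block's variables per local scenario suffices, and the min-max-min problem becomes a min-max problem. They left the multi-stage case for future research.

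Their argument does not carry over. With more stages, a block can profit from watching the others, because deviations elsewhere use up the budgets. We determine how large this profit can be. Throughout, costs are nonnegative, every block can always continue nominally, and the largest deviations of a block use at most a fraction $1/B<1$ of each budget. With $r$, $\ell$ and $d$ as in the abstract, our contributions are as follows.

- **A guarantee for any number of stages.** A single mixed integer program, in which each block sees only its own history, is within a factor $\kappa(1+rH_\ell)$ of the fully adaptive optimum. We have $\kappa\le 8e$ if $B\ge2+\log_2d$, and $\kappa\to1$ as $B/\ln(2d)\to\infty$. Nothing is assumed about convexity or about the dynamics within a block.
- **Matching examples.** With one budget, every policy of this type can lose a factor $(1-1/B)H_\ell$, while the program loses at most $1+H_\ell/(1-1/B)$. For general $r$, the bound $1+rH_\ell$ is tight up to its own logarithm.
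- **The approximability threshold.** For fixed $r$, $B\ge2+\log_2d$, explicit dynamic programming blocks and no shared first-stage variables, we give a polynomial-time $O(H_\ell)$-approximation. Achieving $o(H_\ell)$ is NP-hard for $r=d=2$. With one budget, no computable ratio $o(H_\ell)$ is achievable unless FPT = W[1].

Section 2 reviews earlier work. Section 3 presents the model and the reformulation, and Section 4 its guarantee. Section 5 gives the algorithm and Section 6 the lower bounds. Section 7 describes two applications, and Section 8 concludes. The proofs are in the electronic companion.

## 2. Literature review

Multi-stage robust problems with integer decisions are usually treated by partitioning the uncertainty set (Bertsimas and Dunning 2016, Postek and den Hertog 2016, Postek et al. 2023) or by primal and dual decision rules (Daryalal et al. 2023). These methods provide bounds for the instance at hand. Without further structure, the problem is PSPACE-hard under discrete budgeted uncertainty (Goerigk et al. 2022).

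A priori guarantees are known in special settings. Feige et al. (2007) and El Housni and Goyal (2021) treated two-stage covering problems. Gupta et al. (2013) treated multi-stage covering problems whose costs inflate over time. Bertsimas et al. (2011) bounded the loss of finite adaptability through the symmetry of the uncertainty set. Mannor et al. (2012) studied a single Markov decision process with a budget of deviations, and Halman and Nannicini (2024) gave approximation schemes for problems such as single-item inventory control. To our knowledge, no guarantee independent of the numbers of stages and blocks was known for general mixed-integer blocks.

The closest work is Hashemi Doulabi et al. (2021). For two stages, our program is their single-stage model with the inner maximization relaxed and dualized, which is the starting point of their heuristic. Pricing a coupling constraint is also standard for weakly coupled stochastic dynamic programs (Whittle 1988, Adelman and Mersereau 2008). There the constraint binds the decision maker, whereas here it binds the adversary. Darivianakis et al. (2024) designed robust policies that use only local information.

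Our proofs use several known ideas. Prices that balance revenue against surplus come from prophet inequalities (Kleinberg and Weinberg 2012), and we divide them among the budgets as in proportional fairness (Kelly et al. 1998). The random allowances follow the equal-revenue distribution of auction theory (Goldberg et al. 2006). We repair them by alteration, as in column-sparse packing (Bansal et al. 2012). One example adapts the universal set cover problem (Jia et al. 2005), and one reduction uses the multi-label form of label cover (Kortsarz 2001).

## 3. Model and reformulation

We use the following notation.

$\mathcal K$: The index set of blocks.

$\mathcal S_k$: The finite set of local scenarios $s=(s^1,\dots,s^T)$ of block $k$. A prefix of a local scenario is a *local history*.

$a_k(s)$: The vector in $\mathbb Z_+^r$ that counts the deviations of each kind in $s$. It is a sum over stages of nonnegative integer increments, each determined by the local history up to that stage.

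$\bar a_k$: The componentwise maximum of $a_k(s)$ over $\mathcal S_k$.

$\ell$: A positive integer that bounds all entries of all $\bar a_k$. We write $H_\ell=1+1/2+\dots+1/\ell$.

$D_k$: A nonnegative $m\times r$ matrix. Block $k$ *touches* budget $j$ if row $j$ of $D_k$ is nonzero.

$d$: A positive integer that bounds the number of budgets touched by one block.

$y_k$: The decisions $(y_k^0,\dots,y_k^T)$ of block $k$. They lie in $\mathcal Y_k=\prod_t\mathcal Y_k^t$, which expresses bounds and integrality.

The uncertainty set is

$$\mathcal U=\Big\{u=(u_k)_{k\in\mathcal K}\ \Big|\ u_k\in\mathcal S_k,\ \ \sum_{k}D_ka_k(u_k)\le\mathbf 1\Big\}.\tag{1}$$

The decision maker first chooses $x\in\mathcal X$ and all $y_k^0$. In stage $t=1,\dots,T$, the values $u_k^t$ of all blocks are revealed, and then all $y_k^t$ are chosen. A *policy* may base $y^t_k$ on everything revealed so far in all blocks. It must satisfy

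$$C_ky_k\le b_k-A_kx-e_{k}(u_k)\qquad k\in\mathcal K,\ u\in\mathcal U,\tag{2}$$

where $e_k(\cdot)$ is arbitrary. The multi-stage problem is

$$\text{(P1)}\qquad \inf_{x\in\mathcal X}\ c_0^\top x+Q(x),\qquad Q(x)=\inf_{\text{policies}}\ \max_{u\in\mathcal U}\ \sum_kc_k^\top y_k(u).\tag{3}$$

We make three assumptions.

**(A1)** $c_0^\top x\ge0$ on $\mathcal X$, and $c_k^\top y_k\ge0$ on $\mathcal Y_k$.

**(A2)** Every local history, including the empty one, extends to a local scenario without any increase of its counts. We call this a *nominal continuation*.

**(A3)** $D_k\bar a_k\le\frac1B\mathbf 1$ for all $k$, where $B>1$.

A *single budget* means that $m=r=1$ and that (1) reads $\sum_ka_k(u_k)\le\Gamma$. Then (A3) holds with $B=\Gamma/\ell$ whenever $\Gamma>\ell$.

A policy is *local* if the decisions of each block depend only on that block's history. To model local policies, we make one copy of $y_k^t$ for each local history of length $t$. Let $y_{ks}$ collect the copies along $s\in\mathcal S_k$. We also introduce a price $\mu_j$ for each budget.

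$$\text{(P2)}\qquad\inf\ \ c_0^\top x+\mathbf 1^\top\mu+\sum_k\alpha_k\tag{4}$$

$$\alpha_k\ge c_k^\top y_{ks}-\mu^\top D_ka_k(s)\qquad k\in\mathcal K,\ s\in\mathcal S_k\tag{5}$$

$$C_ky_{ks}\le b_k-A_kx-e_k(s),\quad y_{ks}\in\mathcal Y_k\qquad k\in\mathcal K,\ s\in\mathcal S_k\tag{6}$$

$$x\in\mathcal X,\quad\mu\ge0.\tag{7}$$

Model (P2) is a deterministic mixed integer program. Its size grows with the sum of the sizes of the local scenario trees, whereas the tree of (P1) can be as large as their product. Let $Z(x)$ be the value of (P2) for a fixed $x$, without the term $c_0^\top x$. For this $x$ and $\lambda\in\mathbb R_+^r$, define the *surplus*

$$v_k(\lambda)=\inf\ \max_{s\in\mathcal S_k}\big(c_k^\top y_{ks}-\lambda^\top a_k(s)\big),\tag{8}$$

where the infimum is over the copies of block $k$ that satisfy (6).

**THEOREM 1.** *Under (A1)–(A3):*

*(a) $x$ is feasible in model (P1) if and only if it is feasible in model (P2).*

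*(b) Every feasible solution of model (P2) defines a local policy whose worst-case total cost is at most (4). In particular, $Q(x)\le Z(x)$.*

*(c) $Z(x)=\inf_{\mu\ge0}\big(\mathbf 1^\top\mu+\sum_kv_k(D_k^\top\mu)\big)$ for every feasible $x$.*

## 4. Approximation guarantee

To bound $Z(x)$ by a multiple of $Q(x)$, we need an adversary that does well against every policy. In one block, at prices $\lambda$, the adversary can force a cost of $v_k(\lambda)$ plus the price of the deviations that it uses. However, the decision maker controls how many deviations this takes and can exhaust the budgets before any cost is paid.

We therefore give each block a hidden random allowance that reaches $n$ with probability proportional to $1/n$. Making the adversary use $n$ deviations then multiplies the cost by about $n$ and divides its probability by about $n$. The decision maker gains nothing, and the expected allowance grows only like $H_\ell$.

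Lemma 1 finds prices at which the expected allowances fit into all budgets at once. Lemma 2 turns such prices into a lower bound. Both assume (A1)–(A3) and a feasible $x$. We write $\lambda_k=D_k^\top\mu$ and $v_k=v_k(\lambda_k)$, and $D_{kji}$ for entry $(j,i)$ of $D_k$. Sums over $i$ run over the nonzero columns of $D_k$. Define $\kappa=\kappa(B,d)$ by

$$\frac1\kappa=\sup_{0<\eta<1}\ \eta\Big(1-\frac1B\Big)\Big(1-d\,\big(\eta e^{1-\eta}\big)^{B-1}\Big).\tag{9}$$

**Lemma 1.** *For every $\varepsilon>0$ there is $\mu>0$ such that*

$$H_\ell\sum_k\sum_iD_{kji}\frac{v_k}{\lambda_{ki}}\le1\qquad j=1,\dots,m,\tag{10}$$

$$\mathbf 1^\top\mu\le m\varepsilon+rH_\ell\sum_kv_k.\tag{11}$$

**Lemma 2.** *If $\mu>0$ satisfies (10), then $Q(x)\ge\frac1\kappa\sum_kv_k$.*

**THEOREM 2.** *Under (A1)–(A3), every feasible $x$ satisfies*

$$Q(x)\le Z(x)\le\kappa\,(1+rH_\ell)\,Q(x).$$

*Moreover, $\kappa\le2e\frac{B}{B-1}(2d)^{1/(B-1)}$. In particular, $\kappa\le8e$ if $B\ge2+\log_2d$. Also, $\kappa\to1$ as $B/\ln(2d)\to\infty$.*

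**COROLLARY 1.** *Under (A1)–(A3), an optimal solution of model (P2) gives a first-stage solution and a local policy whose worst-case cost is at most $\kappa(1+rH_\ell)$ times the optimal value of model (P1).*

*Proof.* Add $c_0^\top x\ge0$ to the bound in Theorem 2, take the infimum over $x$, and apply Theorem 1(b). □

For a single budget, a deterministic adversary gives a sharper constant.

**THEOREM 3.** *Under (A1) and (A2), with a single budget $\Gamma>\ell$, every feasible $x$ satisfies*

$$Z(x)\le\Big(1+\frac{\Gamma}{\Gamma-\ell}H_\ell\Big)Q(x).$$

## 5. Solution method

The local trees can be large, and the functions $v_k$ need not be convex. Both difficulties disappear when the blocks can be solved by dynamic programming. In this section $x$ is absent or fixed at a feasible value, and we write $Q$ and $Z$. Here-and-now decisions of a single block remain in $y_k^0$. We add the following assumption.

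**(A4)** The matrices $D_k$ are rational, and all block costs are integers between $0$ and $F$. For rational $\lambda$, the value $v_k(\lambda)$ and an optimal local policy can be computed in polynomial time.

Backward induction provides this computation when each block is given by an acyclic state graph with costs and counts on its arcs.

Let $\gamma=1/(|\mathcal K|r\ell)$. Let $\mathcal G$ consist of $0$ and the numbers $\gamma2^n$ for $n=0,\dots,\lceil\log_2(F/\gamma)\rceil$. We convexify the surpluses on this grid.

$$\text{(P3)}\qquad\min\ \ \mathbf 1^\top\mu+\sum_k\sum_{g\in\mathcal G^r}v_k(g)\,z_{kg}\tag{12}$$

$$\sum_gz_{kg}=1,\qquad\sum_gz_{kg}\,g\le D_k^\top\mu\qquad k\in\mathcal K\tag{13}$$

$$z\ge0,\quad\mu\ge0.\tag{14}$$

**Algorithm 1.** Pricing algorithm

1. If $v_k(0)=0$ for all $k$, return the corresponding local policies and $\hat Z=0$.
2. Compute $v_k(g)$ for all $k\in\mathcal K$ and $g\in\mathcal G^r$.
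3. Solve linear program (P3) to obtain $\mu^*$, and set $\hat\mu=(r+1)\mu^*$.
4. Return an optimal local policy at prices $D_k^\top\hat\mu$ for each block, and $\hat Z=\mathbf 1^\top\hat\mu+\sum_kv_k(D_k^\top\hat\mu)$.

Line 1 removes the case $Q=0$. The scaling in Line 3 pays for the convexification.

**THEOREM 4.** *Under (A1)–(A4) and for fixed $r$, Algorithm 1 runs in time polynomial in the input size and $\log F$. Its policy has worst-case cost at most $\hat Z$, and*

$$Q\le\hat Z\le3(r+1)\,\kappa\,(1+rH_\ell)\,Q.$$

## 6. Lower bounds

Our lower bounds are built from one block. Divide the horizon into *windows* of $\ell$ consecutive stages, called *steps*. A local scenario has either no deviation or deviations in the first $n$ steps of a single window, where $1\le n\le\ell$. Let $u_{wi}=1$ if step $i$ of window $w$ deviates, and $u_{wi}=0$ otherwise. The count is $\sum u_{wi}$.

A *settlement block* has a list $\mathcal W$ of windows and selects one of them in stage 0. After observing a step of that window it may settle, and it must settle exactly once. Settling at step $i$ costs $i$ if that step deviates, and nothing otherwise. With binary variables $y^0_w$ and $y_{wi}$, and a final cost variable $z\in\{0,\dots,\ell\}$, the constraints are

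$$\sum_{w\in\mathcal W}y_w^0=1,\qquad\sum_{i=1}^\ell y_{wi}=y_w^0,\qquad z\ge i\,(y_{wi}+u_{wi}-1).\tag{15}$$

**Lemma 3.** *Suppose that settlement blocks share an integer budget $\Gamma\ge\ell$ and have selected exactly $q$ distinct windows.*

*(a) The decision maker can keep their total cost at most $q\Gamma/H_\ell$.*

*(b) The adversary can force a total cost of at least $\min\{q,\Gamma-\ell+1\}$.*

As a numerical example, take one window, $\ell=3$, $\Gamma=66$ and 198 blocks. Every local policy has worst-case cost at least 66. An adaptive policy pays at most 36, because the adversary cannot afford more than 36, 18 and 12 deviations in the three steps.

**THEOREM 5.** *Let $\ell\ge1$ and $B\ge2$ be integers. There are instances satisfying (A1)–(A3), with $Q>0$, in which every local policy has worst-case cost at least*

*(a) $(1-1/B)H_\ell\,Q$, with a single budget $\Gamma=B\ell$;*

*(b) $(1-1/B)\dfrac{(r-1)H_\ell}{2\lceil\log_2((r-1)H_\ell)\rceil+2}\,Q$, for any given $r\ge2$, with $m=d=r$.*

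*If $B=1$ is allowed, the ratio can exceed $\ell/2$ with a single budget.*

Thus the logarithm is not an artifact of dualization, and the condition $B>1$ is needed. The next theorem shows that more elaborate policies do not help a polynomial-time algorithm. To *approximate within $\rho$* means to return a number in $[Q,\rho Q]$.

**THEOREM 6.** *Fix an integer $B\ge2$, and consider instances that satisfy (A1)–(A4) and have no variables $x$.*

*(a) For every fixed $\ell$ and every $\rho$ with $1\le\rho<(1-1/B)H_\ell/2$, it is NP-hard to approximate within $\rho$, even if $r=d=2$.*

*(b) Let $\rho(\ell)\ge1$ be a computable rational-valued function with $\liminf\rho(\ell)/H_\ell=0$. Unless FPT = W[1], no algorithm approximates within $\rho(\ell)$ in time $f(\ell)$ times a polynomial, for any computable $f$. This holds even with a single budget.*

For fixed $r\ge2$ and $B\ge2+\log_2d$, Theorems 4 and 6(a) show that the best polynomial-time ratio on this class is $\Theta(H_\ell)$, unless P = NP.

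## 7. Applications

### 7.1. Multi-item lot-sizing problem

In the first stage, a firm allocates capacity to items under arbitrary constraints. In each period it then chooses setups and integer batches for each item, and pays setup, holding and backlog costs. Each item has at most $\ell$ demand surges. Every region or product family $j$ has at most $\Gamma_j$ surges in total, and an item belongs to at most $d$ such groups.

The items are the blocks, and $r=1$. If $\Gamma_j\ge(2+\log_2d)\ell$ for all $j$, model (P2) is within a factor $8e(1+H_\ell)$ of the optimum for every horizon and every number of items. With a single budget $\Gamma=40$ and $\ell=4$, Theorem 3 gives a factor below 3.32.

### 7.2. Multi-period supply chain problem

Consider the two-echelon network of Hashemi Doulabi et al. (2021), with orders revealed over time and routes that can be booked in advance. Facilities are opened in the first stage, and the customers are the blocks.

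Suppose that a customer can always order its baseline quantities, and orders at most $\ell$ extra units of each of $r$ products over the horizon. Suppose also that total extra demand has one budget per product, of size at least $(2+\log_2r)\ell$. Then Corollary 1 gives a factor $8e(1+rH_\ell)$.

## 8. Conclusion

Under (A1)–(A3), with a fixed number of kinds of deviation and $B\ge2+\log_2d$, block-diagonal structure reduces a robust model with any number of stages to one deterministic program at a logarithmic loss. This loss is unavoidable for local policies and, under standard complexity assumptions, for polynomial-time algorithms.

The results do not cover recourse constraints that link blocks. Nor do they cover uncertain parameters shared by several blocks, as in the nurse planning model of Hashemi Doulabi et al. (2021). A logarithmic gap remains in the dependence on $r$. We have not tested model (P2) computationally.

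## References

Adelman, D., A. J. Mersereau. 2008. Relaxations of weakly coupled stochastic dynamic programs. *Operations Research* **56**(3) 712–727.

Arora, S., C. Lund, R. Motwani, M. Sudan, M. Szegedy. 1998. Proof verification and the hardness of approximation problems. *Journal of the ACM* **45**(3) 501–555.

Bansal, N., N. Korula, V. Nagarajan, A. Srinivasan. 2012. Solving packing integer programs via randomized rounding with alterations. *Theory of Computing* **8** 533–565.

Ben-Tal, A., A. Goryashko, E. Guslitzer, A. Nemirovski. 2004. Adjustable robust solutions of uncertain linear programs. *Mathematical Programming* **99**(2) 351–376.

Bertsimas, D., I. Dunning. 2016. Multistage robust mixed-integer optimization with adaptive partitions. *Operations Research* **64**(4) 980–998.

Bertsimas, D., V. Goyal, X. A. Sun. 2011. A geometric characterization of the power of finite adaptability in multistage stochastic and adaptive optimization. *Mathematics of Operations Research* **36**(1) 24–54.

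Bertsimas, D., M. Sim. 2004. The price of robustness. *Operations Research* **52**(1) 35–53.

Darivianakis, G., A. Georghiou, S. Shafiee, J. Lygeros. 2024. A robust optimization approach to network control using local information exchange. arXiv:2405.00148.

Daryalal, M., A. N. Arslan, M. Bodur. 2023. Two-stage and Lagrangian dual decision rules for multistage adaptive robust optimization. arXiv:2305.06190.

El Housni, O., V. Goyal. 2021. On the optimality of affine policies for budgeted uncertainty sets. *Mathematics of Operations Research* **46**(2) 674–711.

Feige, U., K. Jain, M. Mahdian, V. Mirrokni. 2007. Robust combinatorial optimization with exponential scenarios. *Proceedings of IPCO*, 439–453.

Goerigk, M., S. Lendl, L. Wulf. 2022. On the complexity of robust multi-stage problems in the polynomial hierarchy. arXiv:2209.01011.

Goldberg, A. V., J. D. Hartline, A. R. Karlin, M. Saks, A. Wright. 2006. Competitive auctions. *Games and Economic Behavior* **55**(2) 242–269.

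Gupta, A., V. Nagarajan, V. V. Vazirani. 2013. Thrifty algorithms for multistage robust optimization. *Proceedings of IPCO*, 217–228.

Halman, N., G. Nannicini. 2024. Fully polynomial time approximation schemes for robust multistage decision making. *INFORMS Journal on Computing*, doi:10.1287/ijoc.2023.0126.

Hashemi Doulabi, H., P. Jaillet, G. Pesant, L.-M. Rousseau. 2021. Exploiting the structure of two-stage robust optimization models with exponential scenarios. *INFORMS Journal on Computing* **33**(1) 143–162.

Jia, L., G. Lin, G. Noubir, R. Rajaraman, R. Sundaram. 2005. Universal approximations for TSP, Steiner tree, and set cover. *Proceedings of STOC*, 386–395.

Karthik C. S., B. Laekhanukit, P. Manurangsi. 2019. On the parameterized complexity of approximating dominating set. *Journal of the ACM* **66**(5) Article 33.

Kelly, F. P., A. K. Maulloo, D. K. H. Tan. 1998. Rate control for communication networks: shadow prices, proportional fairness and stability. *Journal of the Operational Research Society* **49**(3) 237–252.

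Kleinberg, R., S. M. Weinberg. 2012. Matroid prophet inequalities. *Proceedings of STOC*, 123–136.

Kortsarz, G. 2001. On the hardness of approximating spanners. *Algorithmica* **30**(3) 432–450.

Mannor, S., O. Mebel, H. Xu. 2012. Lightning does not strike twice: robust MDPs with coupled uncertainty. *Proceedings of ICML*.

Postek, K., D. den Hertog. 2016. Multistage adjustable robust mixed-integer optimization via iterative splitting of the uncertainty set. *INFORMS Journal on Computing* **28**(3) 553–574.

Postek, K., W. Romeijnders, W. Wiesemann. 2023. Multi-stage robust mixed-integer programming. *Optimization Online*.

Raz, R. 1998. A parallel repetition theorem. *SIAM Journal on Computing* **27**(3) 763–803.

Whittle, P. 1988. Restless bandits: activity allocation in a changing world. *Journal of Applied Probability* **25A** 287–298.

# Electronic Companion

## EC.1. Proof of Theorem 1

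Take a feasible solution of model (P2), and let block $k$ use the copies along its own history. This is a local policy, and it satisfies (2) by (6). For $u\in\mathcal U$, constraints (5) and (1) give

$$\sum_kc_k^\top y_{ku_k}\le\sum_k\alpha_k+\mu^\top\sum_kD_ka_k(u_k)\le\sum_k\alpha_k+\mathbf 1^\top\mu .$$

This proves (b) and one direction of (a).

Conversely, take a feasible policy for $x$ and fix a block $k$. By (A2), we can fix a scenario with zero counts in every other block. By (A3), each $s\in\mathcal S_k$ then completes a member of $\mathcal U$. The restriction of the policy to these scenarios satisfies (6) for block $k$. Doing this for every block, with $\mu=0$ and large $\alpha_k$, proves (a).

For fixed $x$ and $\mu$, model (P2) separates into the problems (8), which proves (c). □

**Properties of the surplus.** We record the facts used below. For feasible $x$, the function $v_k$ is finite and nonincreasing. It is Lipschitz continuous because the counts are bounded. It is nonnegative because some scenario has zero counts and costs are nonnegative.

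Let $f_k(y_k,s)$ equal $c_k^\top y_k$ if $C_ky_k\le b_k-A_kx-e_k(s)$, and $+\infty$ otherwise. Since the local tree is finite, backward induction gives

$$v_k(\lambda)=\inf_{y_k^0}\max_{s^1}\inf_{y_k^1}\cdots\max_{s^T}\inf_{y_k^T}\ \big(f_k(y_k,s)-\lambda^\top a_k(s)\big).$$

The *reply rule* at prices $\lambda$ chooses a maximizing $s^t$ in each stage, given the history and past decisions of block $k$, with ties broken in a fixed way. No decision can lower the value of the remaining nested problem, and a maximizing reply preserves it. Hence, if the rule is followed through stage $T$ and the decisions are feasible, then

$$c_k^\top y_k\ge v_k(\lambda)+\lambda^\top a_k(s).\tag{EC.1.1}$$

This holds whatever information was used to choose the decisions.

## EC.2. Proof of Lemma 1

Let $M=\varepsilon+rH_\ell\sum_kv_k(0)$. For $\mu\in[\varepsilon,M]^m$, define

$$\Phi_j(\mu)=\varepsilon+H_\ell\sum_k\sum_iv_k(\lambda_k)\,\frac{\mu_jD_{kji}}{\lambda_{ki}},\qquad\lambda_k=D_k^\top\mu.$$

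Each $\lambda_{ki}$ in the sum is positive, so $\Phi$ is continuous. For fixed $(k,i)$, the fractions $\mu_jD_{kji}/\lambda_{ki}$ are nonnegative and sum to one over $j$. Since $0\le v_k(\lambda_k)\le v_k(0)$, the map $\Phi$ sends $[\varepsilon,M]^m$ into itself.

By Brouwer's theorem, there is $\mu$ with $\mu=\Phi(\mu)$. Dividing the $j$-th equation by $\mu_j$ gives (10). Adding the $m$ equations gives (11). □

## EC.3. Proof of Lemma 2

Counts that correspond to zero columns of $D_k$ affect neither $\mathcal U$ nor $v_k(\lambda_k)$. We set these counts and their allowances to zero.

Fix a feasible policy and $\eta\in(0,1)$, and put $p=\eta(1-1/B)$. We construct a random scenario in $\mathcal U$. The worst-case cost of the policy is at least its expected cost on this scenario.

**Step 1: Allowances.** Let $\xi_k$, $k\in\mathcal K$, be independent and uniform on $(0,1]$. Define

$$\tau_{ki}=\min\Big\{\bar a_{ki},\ \Big\lfloor\frac{p\,v_k}{\lambda_{ki}\,\xi_k}\Big\rfloor\Big\}.$$

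For every integer $n\ge1$ we have $\Pr(\tau_{ki}\ge n)\le pv_k/(n\lambda_{ki})$. Since $\tau_{ki}\le\ell$, it follows that $\mathbb E\tau_{ki}\le pH_\ell v_k/\lambda_{ki}$. Let $R_{kj}=(D_k\tau_k)_j$. By (A3) and (10),

$$0\le R_{kj}\le\frac1B,\qquad\mathbb E\sum_kR_{kj}\le p.\tag{EC.3.1}$$

Call budget $j$ *overloaded* if $\sum_kR_{kj}>1$. Set $\hat\tau_k=0$ if block $k$ touches an overloaded budget, and $\hat\tau_k=\tau_k$ otherwise. Then $\sum_kD_k\hat\tau_k\le\mathbf 1$.

**Step 2: The scenario.** The adversary plays all blocks simultaneously against the policy. In block $k$ it follows the reply rule at prices $\lambda_k$, as long as the prescribed move keeps the counts at most $\hat\tau_k$. At the first move that would exceed this allowance, it follows a fixed nominal continuation instead, to the end of the horizon. By Step 1 and (A2), every history reached extends to a member of $\mathcal U$, and the final scenario belongs to $\mathcal U$.

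**Step 3: Room for one block.** Let $G_k$ be the event that

$$\sum_{k'\ne k}R_{k'j}\le1-\frac1B\qquad\text{for every budget }j\text{ touched by block }k.$$

This event depends only on the variables $\xi_{k'}$ with $k'\ne k$.

Fix $j$ and put $X=B\sum_{k'\ne k}R_{k'j}$. By (EC.3.1), $X$ is a sum of independent variables in $[0,1]$, and $\mathbb EX\le\eta(B-1)$. For $\theta>0$, convexity gives $\mathbb Ee^{\theta X}\le\exp((e^\theta-1)\mathbb EX)$. Markov's inequality with $\theta=\ln(1/\eta)$ yields

$$\Pr(X>B-1)\le\big(\eta e^{1-\eta}\big)^{B-1}.$$

A union bound over the budgets touched by block $k$ gives

$$\Pr(G_k)\ge1-d\big(\eta e^{1-\eta}\big)^{B-1}.\tag{EC.3.2}$$

**Step 4: The cost of one block.** Fix values of all $\xi_{k'}$, $k'\neq k$, for which $G_k$ holds. No budget touched by block $k$ is overloaded, whatever $\xi_k$ is. The loads of the other budgets do not involve $\xi_k$. Therefore $\hat\tau_k=\tau_k$, and the allowances $\hat\tau_{k'}$ of the other blocks do not depend on $\xi_k$.

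Consider the *reference play*, in which the other blocks have these allowances and block $k$ has allowance $\bar a_k$. It respects the budgets because $G_k$ holds, and it does not depend on $\xi_k$. In this play the reply rule of block $k$ is never interrupted. Let $a^*$ be the final count vector of block $k$, and put $\omega=\lambda_k^\top a^*$. By (EC.1.1), block $k$ costs at least $v_k+\omega$ in the reference play.

Suppose that $\xi_k\omega\le pv_k$. Then $a_i^*\le\omega/\lambda_{ki}\le pv_k/(\lambda_{ki}\xi_k)$ for every $i$. Since $a^*$ is integer and $a^*\le\bar a_k$, we obtain $a^*\le\tau_k$. Counts never decrease, so every move of the reference play is permitted. By induction on the stages, the actual play coincides with the reference play.

If $\omega\le pv_k$, this happens with probability one, and block $k$ costs at least $v_k\ge pv_k$. Otherwise it happens with probability $pv_k/\omega$, and block $k$ then costs at least $\omega$. Costs are nonnegative, so in both cases the conditional expected cost of block $k$ is at least $pv_k$.

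**Step 5: Summation.** By (A1), Step 4 and (EC.3.2), the expected total cost is at least

$$\sum_k\Pr(G_k)\,p\,v_k\ge\eta\Big(1-\frac1B\Big)\Big(1-d\big(\eta e^{1-\eta}\big)^{B-1}\Big)\sum_kv_k.$$

Taking the supremum over $\eta$ and the infimum over policies proves the lemma. □

## EC.4. Proof of Theorem 2

Take $\mu$ from Lemma 1. Theorem 1(c), inequality (11) and Lemma 2 give

$$Z(x)\le\mathbf 1^\top\mu+\sum_kv_k\le m\varepsilon+(1+rH_\ell)\sum_kv_k\le m\varepsilon+\kappa(1+rH_\ell)Q(x).$$

Let $\varepsilon\to0$. The inequality $Q(x)\le Z(x)$ is Theorem 1(b).

To bound $\kappa$, take $\eta=e^{-1}(2d)^{-1/(B-1)}$ in (9). Then $(\eta e^{1-\eta})^{B-1}\le1/(2d)$, and so $\kappa\le2e\frac B{B-1}(2d)^{1/(B-1)}$. If $B\ge2+\log_2d$, each of the last two factors is at most 2.

Finally, fix $\delta\in(0,1)$ and take $\eta=1-\delta$. Since $(1-\delta)e^\delta\le e^{-\delta^2/2}$, we have

$$1\ge\frac1\kappa\ge(1-\delta)\Big(1-\frac1B\Big)\Big(1-de^{-\delta^2(B-1)/2}\Big).$$

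The right-hand side tends to $1-\delta$ as $B/\ln(2d)\to\infty$, and $\delta$ is arbitrary. □

## EC.5. Proof of Theorem 3

Let $\beta=(\Gamma-\ell)/H_\ell$, and define quotas $q_n=\lceil\beta/n\rceil$ for $n=1,\dots,\ell$. Then $\sum_nq_n\le\Gamma$.

Fix a feasible policy and a price $\lambda\ge0$. In each stage, the adversary visits the blocks in a fixed order. It makes the move prescribed by the reply rule, unless this would give more than $q_n$ blocks a count of at least $n$ for some $n$. In that case the block is *refused at level $n$* and continues nominally to the end. The total count is

$$\sum_n|\{k:a_k\ge n\}|\le\sum_nq_n\le\Gamma,$$

so the scenario belongs to $\mathcal U$. There are two cases.

*Case 1) No block is refused.* By (EC.1.1), the total cost is at least $\sum_kv_k(\lambda)$.

*Case 2) Some block is refused.* Let $n$ be the largest level at which a refusal occurs during the play. At that refusal, $q_n$ blocks already have a count of at least $n$. A block can be refused only at a level above its current count, and its count is frozen afterwards. By the maximality of $n$, none of these $q_n$ blocks is ever refused. By (EC.1.1), they cost at least $q_n\lambda n\ge\lambda\beta$ in total.

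Thus $Q(x)\ge\min\{\sum_kv_k(\lambda),\lambda\beta\}$. For $\lambda>Q(x)/\beta$, this forces $\sum_kv_k(\lambda)\le Q(x)$. Theorem 1(c) with $\mu=\lambda\Gamma$ then gives $Z(x)\le\lambda\Gamma+Q(x)$. Let $\lambda$ decrease to $Q(x)/\beta$. □

## EC.6. Proof of Theorem 4

If Line 1 returns, its policy has cost zero. Otherwise $v_k(0)\ge1$ for some $k$, because costs are integers. The restriction argument in EC.1 gives $Q\ge v_k(0)$, so $Z\ge Q\ge1$.

We first show that model (P3) has value at most $3Z$. Take any $\mu\ge0$ and put $\lambda_k=D_k^\top\mu$. Let $\bar g\ge F$ be the largest element of $\mathcal G$. Set $g_{ki}=0$ if $\lambda_{ki}<\gamma$. Otherwise let $g_{ki}$ be the smallest element of $\mathcal G$ that is at least $\min\{\lambda_{ki},\bar g\}$. Then $g_k\le2\lambda_k$.

Consider an optimal local policy at prices $\lambda_k$ and a scenario $s$. If $s$ has a deviation of a kind $i$ with $\lambda_{ki}>\bar g$, then

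$$c_k^\top y_{ks}-g_k^\top a_k(s)\le F-\bar g\le0\le v_k(\lambda_k).$$

Otherwise $g_k^\top a_k(s)\ge\lambda_k^\top a_k(s)-r\ell\gamma$. Hence $v_k(g_k)\le v_k(\lambda_k)+1/|\mathcal K|$.

The prices $2\mu$ with $z_{kg_k}=1$ are feasible in model (P3). Taking the infimum over $\mu$ shows that its value is at most $2Z+1\le3Z$.

Now let $(\mu^*,z)$ be optimal in model (P3), and fix $k$. Regard $z_k$ as a distribution of $g$. Divide each of the $r+1$ quantities $g_1,\dots,g_r,v_k(g)$ by its mean, omitting those with mean zero, which vanish on the support. The sum of these ratios has mean at most $r+1$. Therefore some $g$ in the support satisfies

$$g\le(r+1)D_k^\top\mu^*=D_k^\top\hat\mu,\qquad v_k(g)\le(r+1)\sum_{g'}z_{kg'}v_k(g').$$

Since $v_k$ is nonincreasing, $\hat Z$ is at most $r+1$ times the value of model (P3). Thus $\hat Z\le3(r+1)Z$, and Theorems 1(b) and 2 give the stated bounds.

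Finally, $|\mathcal G|=O(\log(2F|\mathcal K|r\ell))$. For fixed $r$, the number of block computations and the size of model (P3) are polynomial. □

## EC.7. Proof of Lemma 3

(a) Consider the blocks that selected a given window. Let $n_i$ be the number of them that deviate in its step $i$. Settle all of them at the first step with $i\,n_i\le\Gamma/H_\ell$. Such a step exists, since otherwise $\sum_in_i>\sum_i\Gamma/(iH_\ell)=\Gamma$. The rule uses only past observations, and each window costs at most $\Gamma/H_\ell$.

(b) The adversary visits the selected windows in time order, as long as at least $\ell$ units of budget remain. In each window it picks one block that selected it. It makes this block deviate in every step, up to and including the step at which the block settles. That block costs at least its number of deviations, which is at least one. Either all $q$ windows are visited, or at least $\Gamma-\ell+1$ units are spent. □

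## EC.8. Proof of Theorem 5

**Part (a).** Take one window, $\Gamma=B\ell$, and $\ell\Gamma$ settlement blocks. Lemma 3 gives $1\le Q\le\Gamma/H_\ell$.

Under a local policy, each block has a step at which it settles if all its steps deviate. Some step $i$ is shared by at least $\Gamma$ blocks. Giving $i$ deviations to each of $\lfloor\Gamma/i\rfloor$ of these blocks costs at least

$$i\lfloor\Gamma/i\rfloor\ge\Gamma-\ell+1>(1-1/B)\Gamma.\tag{EC.8.1}$$

**The case $B=1$.** Use the same construction with $\Gamma=\ell$. A local policy costs at least $i\lfloor\ell/i\rfloor>\ell/2$ for some $i$. An adaptive policy settles all blocks at step 1 if at most one of them deviates there. Otherwise no block can reach $\ell$ deviations, and settling at step $\ell$ is free. Hence $Q=1$.

**Part (b).** Let $h=r-1$ and $\Gamma=B\ell$. There are $h$ ordinary kinds of deviation, each with budget $\Gamma$. There is also one kind called *activation*, with budget $h\Gamma$.

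A local scenario either has no deviation, or consists of one activation in stage 1 followed by a run of between $0$ and $\ell$ deviations of one ordinary kind, starting in stage 2. Each block has a list of $\lfloor h/2\rfloor+1$ ordinary kinds. After stage 1 it selects a kind from its list. It then acts as a settlement block for the deviations of that kind, in stages $2,\dots,\ell+1$. We take $h\ell\Gamma$ blocks for every possible list. Assumptions (A1)–(A3) hold, and playing a single block shows that $Q\ge1$.

Under a local policy, each activated block has a selected kind $w$, and a step $i$ at which it settles if all steps of kind $w$ deviate. Call $w$ *popular* if some pair $(w,i)$ is shared by at least $\Gamma$ blocks. Every list contains a popular kind, by the pigeonhole principle. Hence at most $\lfloor h/2\rfloor$ kinds are not popular.

For each popular kind, the adversary activates $\lfloor\Gamma/i\rfloor$ of these blocks and obtains the cost (EC.8.1). This uses at most $h\Gamma$ activations. The local policy therefore costs at least $(h/2)(1-1/B)\Gamma$.

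An adaptive policy first observes the activated blocks, of which there are at most $h\Gamma$. The other blocks cost nothing. For any set of blocks, some kind lies in at least half of their lists. The policy repeatedly chooses such a kind for the unassigned activated blocks, and assigns it to all of them that list it. After $J=\lceil\log_2(hH_\ell)\rceil$ rounds, at most $\Gamma/H_\ell$ activated blocks remain. These select any kind and settle at step 1, at a cost of at most one each.

By Lemma 3(a), each of the at most $J$ groups costs at most $\Gamma/H_\ell$. Thus $Q\le(J+1)\Gamma/H_\ell$, which gives the stated ratio. □

## EC.9. Proof of Theorem 6

We use two published results.

**Label cover** (Arora et al. 1998, Raz 1998). For every $\delta>0$ there is a finite set $\Sigma$ for which the following problem is NP-hard. The input is a bipartite graph with edge set $E$ and a nonempty relation $R_e\subseteq\Sigma\times\Sigma$ for each edge. One must distinguish the case where some labeling of the vertices by $\Sigma$ satisfies all relations from the case where every labeling satisfies at most $\delta|E|$ of them.

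**Dominating set** (Karthik C. S. et al. 2019). Let $f$ and $g$ be computable functions with $g(q)>q$. Unless FPT = W[1], no algorithm with running time $f(q)n^{O(1)}$ distinguishes $n$-vertex graphs with domination number at most $q$ from those with domination number at least $g(q)$.

In both parts we set $\Gamma=B\ell$.

**Part (a).** Choose $\delta>0$ so small that

$$\rho<(1-\delta\Gamma^2)(1-1/B)H_\ell/2.$$

Given a label cover instance, create one window per label and one block per edge $e=(v,v')$. The block consists of two settlement blocks, one at $v$ and one at $v'$. They have separate local scenarios, and their deviations form the two kinds. In stage 0 they must select a pair of windows in $R_e$, which is a linear condition on binary variables.

The cost of a part at $v$ is multiplied by $\deg(v)$. For each vertex $v$, the parts at $v$ share a budget $\Gamma$. Thus $r=d=2$, and (A1)–(A3) hold. Each block has a game tree of constant size, so (A4) holds as well.

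Suppose that a labeling satisfies all relations. Every block selects the labels of its endpoints, so the parts at each vertex use a single window. Lemma 3(a) gives

$$Q\le\sum_v\deg(v)\,\Gamma/H_\ell=2|E|\,\Gamma/H_\ell.\tag{EC.9.1}$$

Suppose instead that every labeling satisfies at most $\delta|E|$ relations. Fix any policy, and let $\Sigma_v$ be the set of windows selected by the parts at $v$. Call $v$ *rich* if $|\Sigma_v|\ge\Gamma$.

Label each non-isolated vertex independently and uniformly from $\Sigma_v$. An edge without a rich endpoint is satisfied with probability at least $\Gamma^{-2}$, because its own selected pair is in $R_e$. Hence there are at most $\delta\Gamma^2|E|$ such edges, and

$$\sum_{v\text{ rich}}\deg(v)\ge(1-\delta\Gamma^2)|E|.$$

The budgets of different vertices are separate, so the adversary can apply Lemma 3(b) at all rich vertices simultaneously. It follows that

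$$Q\ge(1-\delta\Gamma^2)|E|\,(1-1/B)\Gamma.\tag{EC.9.2}$$

The right-hand side of (EC.9.2) exceeds $\rho$ times that of (EC.9.1). An approximation within $\rho$ therefore distinguishes the two cases.

**Part (b).** Suppose that such an algorithm exists. Given a graph and an integer $q\ge1$, let $\ell=\ell(q)$ be the smallest integer with $2q\rho(\ell)<H_\ell$. This integer exists, is computable from $q$, and exceeds $q$.

Create one window and one settlement block per vertex. The list of a block is the closed neighborhood of its vertex, and all blocks share the budget $\Gamma$. A state of a block consists of its selected window, its local history and its settlement step, if any. The state graphs therefore have size polynomial in $n$ and $\ell$, and (A1)–(A4) hold.

If there is a dominating set of size at most $q$, all blocks can select windows from it. Lemma 3(a) then gives

$$\rho(\ell)\,Q\le\rho(\ell)\,q\,\Gamma/H_\ell<\Gamma/2.$$

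The windows selected by any policy form a dominating set. So if the domination number is at least $\Gamma$, Lemma 3(b) gives $Q\ge\Gamma-\ell+1>\Gamma/2$.

The algorithm thus distinguishes domination number at most $q$ from domination number at least $g(q)=B\ell(q)$. Its running time is a computable function of $q$ times a polynomial in $n$. Hence FPT = W[1]. □
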